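# Minimum-Cost Multicommodity Flow with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of communication rounds needed for minimum-cost multicommodity flow when each message has $O(\log n)$ bits (the CONGEST model). The network is undirected and has $n$ nodes. Capacities and costs are polynomially bounded positive integers, every pair of nodes may have a polynomially bounded integer demand, and local computation is free.

Suppose that a feasible flow of cost $B$ exists and that $\epsilon\ge 1/n$. With high probability, our randomized algorithm finds in $n\epsilon^{-3}\log^{O(1)}n$ rounds a flow that obeys the capacities, costs at most $B$, and satisfies a $(1-\epsilon)$ fraction of every demand. For constant $\epsilon$ this is optimal up to logarithmic factors.

Approximation is necessary for this speed. Deciding exactly whether a feasible flow of cost at most $B$ exists takes $\Omega(n^2/\log n)$ rounds, even with randomization and in networks of diameter 3. So in the worst case, collecting the whole instance at one node is optimal up to a logarithmic factor.

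The algorithm rests on a test that reads the excess of a preflow on $O(\log^2 n)$ partitions of the nodes. The test certifies that the excess can be routed with both small congestion and small cost.

## 1 Introduction

In a multicommodity flow problem, several commodities compete for the edges of one network. In the minimum-cost version every edge also charges for each unit it carries, and the total charge must stay within a budget $B$. A distributed algorithm starts with each node knowing only its own edges and demands. It must end with each node knowing how much of each commodity to send on each of its edges.

Kamath, Palmon and Plotkin [19], improving on Awerbuch and Leighton [2], approximated this problem in a number of rounds that hardly depends on the number $k$ of commodities. For constant accuracy their bound is $O^*(m^2)$, where $m$ is the number of edges and $O^*$ hides factors polylogarithmic in $n$. But each of their messages holds $k$ numbers. If an edge carries only $O(\log n)$ bits per round, the bound becomes $O^*(km^2)$. Commodities with a common source can be merged, so we may assume $k\le n$. Collecting the instance at one node then takes $O(m+nk)=O(n^2)$ rounds. With costs and demands between all pairs, we know of no earlier $(1+\epsilon)$-approximation that beats this quadratic bound.

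In this paper we show that $O^*(n\epsilon^{-3})$ rounds of short messages suffice in undirected networks with polynomially bounded data (Theorem 5.1). The algorithm is randomized. It first spends $O^*(n)$ rounds on preprocessing that does not look at the demands. After that, any demands chosen independently of its random bits are routed in $O^*((D+\sqrt{nk})\epsilon^{-3})$ rounds, where $D$ is the diameter.

We also prove two lower bounds. Producing an approximate flow takes $\Omega(n/\log n)$ rounds, for a simple reason (Theorem 6.1). Solving the problem exactly takes $\Omega(n^2/\log n)$ rounds, even if only a yes/no answer is required (Theorem 6.3). Near-quadratic bounds were first proved by Censor-Hillel, Khoury and Paz [6], for NP-hard problems and for some detection problems in P.

Several special cases have fast algorithms with short messages. Single-commodity flow can be approximated in $(D+\sqrt n)n^{o(1)}$ rounds when there are only capacities [12] or only costs [4]. With both, it can be solved exactly in $(D+\sqrt n)n^{1/2+o(1)}$ rounds [10]. For many commodities, routing within a factor $n^{o(1)}$ is studied in [16]. The algorithm of [1] is accurate, but it handles each commodity separately and its time grows with the length of the flow paths.

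In the sequential setting, concurrent flow can be approximated in time nearly or almost linear in $km$ [25, 8]; see [20] for a recent summary. Without costs, we expect that a bound like ours can be assembled from [25] and [12]. Handling costs and capacities together is harder. Recent parallel [14] and combinatorial [15] algorithms do so through length-constrained expander hierarchies, which lose factors of $n^{o(1)}$. Those algorithms are not designed for CONGEST.

Like the algorithm of [19], ours maintains a preflow, uses an exponential potential, and lets every edge update its own flow. There are two differences. First, following Sherman [24, 25], we measure excess on sets of nodes, which makes the number of iterations polylogarithmic. Second, our sets account for cost. We delete each edge with probability proportional to its cost, in a correlated way, so that everything routable in the remaining graph is routable cheaply in the original one (Theorem 3.2). The remaining graph can then be treated as if it had no costs.

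Unlike the algorithm of [19], ours uses global aggregation, and it must be restarted after an edge fails. We also do not bound its local computation.

## 2 Preliminaries and Definitions

The network is a connected simple undirected graph $G=(V,E)$. The capacities $u(e)$, the costs $c(e)$ and the budget $B$ are positive integers bounded by $n^{O(1)}$.

A *demand* $b$ consists of $k\le n$ vectors $b_i\in\mathbb R^V$, each summing to zero. Input demands are integers of absolute value $n^{O(1)}$. For a set $S$, let $b(S)\in\mathbb R^k$ have coordinates $\sum_{v\in S}b_i(v)$. The symbol $\|\cdot\|$ always denotes the sum of absolute values.

A flow assigns $f_i(vw)\ge0$ to each commodity and each direction of each edge. The *load* $f(e)$ is the sum of the $2k$ values on $e$. The *congestion* is $\max_e f(e)/u(e)$, and $\mathrm{cost}(f)=\sum_e c(e)f(e)$. The *excess* is
$$\mathrm{Ex}_i(f,v)=b_i(v)-\sum_{w}\bigl(f_i(vw)-f_i(wv)\bigr),$$
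and it is itself a demand. A *preflow* has congestion at most 1 and arbitrary excess. A flow *routes* $b$ if its excess is zero.

Let $\mathrm{opt}(b)$ be the least $\theta$ such that $b$ can be routed with congestion at most $\theta$ and cost at most $\theta B$. An *$\epsilon$-approximation* routes $b$ with congestion at most $1+\epsilon$ and cost at most $(1+\epsilon)B$. Dividing it by $1+\epsilon$ gives the flow promised in the abstract. In the *$\epsilon$-problem*, the nodes must either output an $\epsilon$-approximation or correctly declare that $\mathrm{opt}(b)>1$.

In one round, each node may send $O(\log n)$ bits to each neighbor. Nodes have distinct identifiers. Node $v$ knows $n,k,B,\epsilon$, its edges, and the values $b_i(v)$.

A *pair demand* prescribes an amount to be sent between each pair of nodes. We use four known facts. They apply to graphs whose size, integer capacities and integer lengths are $n^{O(1)}$.

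**F1** [7, 21]. In $O^*(1)$ rounds, with high probability, one can find vertex-disjoint connected subgraphs of conductance $1/O^*(1)$ that contain at least half the edges of a given unweighted graph. We call them *expanders*. In an expander, any pair demand whose total at each node is at most its degree can be routed with congestion $O^*(1)$ on paths of $O^*(1)$ edges.

**F2** [3]. For any nonnegative real edge lengths $w$, there is a random partition of the nodes in which two nodes of the same part are at distance less than 1, and each edge $e$ is cut with probability at most $\kappa w(e)$. Here $\kappa=O(\log n)$.

**F3** [22]. Every capacitated graph has a sequence of $O(\log n)$ partitions, each refining the previous one, that starts with the connected components and ends with the singletons, and has the following property. Suppose that every set $S$ in these partitions separates an amount of a pair demand that is at most the capacity leaving $S$. Then that pair demand can be routed with congestion $O^*(1)$. Splitting each set into its connected pieces preserves the property, so we take the sets to be connected.

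**F4** [11]. Given capacities, lengths and a bound $h$, one can assign to each pair at distance at most $h$ a distribution on paths of length $O^*(h)$ with the following property. If a pair demand can be routed with congestion 1 on paths of length at most $h$, then routing it by these distributions gives congestion $O^*(1)$. The result is stated in [11] for unit lengths, and subdividing edges gives this form.

## 3 Measuring Excess With Costs

In this section we construct the sets on which excess is measured. The construction does not depend on the demands.

**A sparse copy of the network.** Group the edges by the pair $(\bar u,\bar c)$ obtained by rounding their capacity and cost up to powers of two. Apply F1 to each group $O(\log n)$ times, each time to the edges not yet covered. Every edge now lies in exactly one expander, and every node lies in $O^*(1)$ expanders.

The graph $H$ has the nodes $V$ and a new *center* for each expander $X$. The center is joined to each node $v$ of $X$ by an edge of capacity $\bar u\deg_X(v)$ and length $\bar c$. We write $u$ and $\ell$ for capacity and length in $H$. The graph $H$ is connected and has $O^*(n)$ edges. Each edge of $G$ corresponds to two edges of $H$ through a center.

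**Theorem 3.1** If a demand $b$ on $V$ can be routed in $H$ with congestion at most $\theta$ and total length at most $\theta B$, then $\mathrm{opt}(b)=O^*(\theta)$.

*Proof:* Decompose the flow into paths. Their passages through the center of $X$ form a pair demand on $X$ whose total at $v$ is at most $\theta\bar u\deg_X(v)$. Route it inside $X$ by F1. Each edge of $X$ gets load $O^*(\theta\bar u)$, and each passage, of length $2\bar c$, becomes a path of cost $O^*(\bar c)$. ∎

**Replacing lengths by deletions.** The next theorem is the main tool. Its first step mixes two length functions as in [13], and its second is Räcke's minimax argument [23]. The third step turns a guarantee in expectation into a guarantee for all demands at once.

**Theorem 3.2** There is $\gamma=O^*(1)$ such that, for every $r$ with $1\le r\le n^{O(1)}$, some random spanning subgraph $H'$ of $H$ has the following properties.

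(a) Each edge $e$ is missing from $H'$ with probability at most $\ell(e)/r$.

(b) For every outcome, each pair demand that can be routed in $H'$ with congestion 1 can be routed in $H$ with congestion $\gamma$ on paths of length at most $\gamma r$.

*Proof:* Let $t=\lceil\log_2(2|E(H)|)\rceil$. Choose $J=O(\log n)$ such that
$$2^J\ge A\Bigl(1+\sum_e u(e)\Bigr),\qquad\text{where } A=2t\kappa(J+2)r,$$
and let $h=2JA=O^*(r)$.

A *scheme* is a subgraph $K$ together with a vector $L$ on the edges of $H$, such that each pair demand routable in $K$ with congestion 1 can be routed in $H$ with loads at most $L$ on paths of length at most $h$. A random scheme is *admissible* if each edge $e$ is missing from $K$ with probability at most $\ell(e)/(2tr)$.

*Step 1: for every $y\ge0$, some admissible random scheme has $\mathbb E\langle L,y\rangle\le\beta\langle u,y\rangle$, where $\beta=16\kappa J$.*

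We may assume $y\neq0$. Scale $y$ so that $\langle u,y\rangle=\sum_e u(e)$, and then add 1 to every coordinate. This doubles $\langle u,y\rangle$ and gives $1\le y(e)\le1+\sum_{e'} u(e')$. For $j=0,\dots,J$, draw a partition by F2 with the lengths
$$w_j(e)=y(e)/2^j+\ell(e)/A.$$
Partition 0 consists of singletons, since $w_0\ge1$. The *level-$j$ sets* are the parts of the common refinement of partitions $j,\dots,J$. These sets form a forest.

Let $j(e)$ be the largest $j$ whose partition cuts $e$. If $j(e)=J$, delete $e$. Otherwise delete it with probability $(\ell(e)/A)/w_{j(e)}(e)$. The remaining edges form $K$. Since $w_J(e)\le2\ell(e)/A$, the edge $e$ is deleted with probability at most $\kappa(J+2)\ell(e)/A=\ell(e)/(2tr)$. Moreover,
$$\Pr[e\in K\text{ and }j(e)=j]\le\kappa y(e)/2^j.\tag{1}$$

Pick a representative node in every set. For a set $S$ of level $j<J$, join its representative to that of its parent by a path $\pi_S$ of $w_{j+1}$-length less than 1. This path has $\ell$-length less than $A$ and $y$-length less than $2^{j+1}$. Let $L$ be the sum of the indicator vectors of the paths $\pi_S$, each multiplied by the capacity leaving $S$ in $K$.

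Two nodes connected in $K$ lie in the same level-$J$ set. Route between them along the forest. This uses at most $2J$ paths $\pi_S$, and uses $\pi_S$ only if $S$ separates the two nodes. A pair demand routable in $K$ sends across $S$ at most the capacity leaving $S$ in $K$. Hence $(K,L)$ is a scheme.

An edge $e$ of $K$ leaves two sets at each level $j\le j(e)$, so
$$\langle L,y\rangle\le8\sum_{e\in K}u(e)2^{j(e)}.$$
By (1), the expectation is at most $8\kappa J\langle u,y\rangle$. Undoing the change in $y$ gives the claim.

*Step 2: one admissible random scheme has $\mathbb E L\le\beta u$.*

Step 1 can produce only finitely many different schemes, and the admissible distributions on them form a polytope. Apply the minimax theorem to $\mathbb E\langle L,y\rangle$, over this polytope and the simplex $\{y\ge0:\langle u,y\rangle=1\}$.

*Step 3: intersecting samples.*

Take the distributions of F4 for the bound $h$, and let $\gamma_0=O^*(1)$ be their congestion guarantee. For an edge $a$, let $\mu_a(v,w)$ be the probability that the path for $v,w$ contains $a$, divided by $u(a)$.

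Consider the linear program over flows of congestion at most 1 on paths of length at most $h$, in which a unit sent between $v$ and $w$ earns $\mu_a(v,w)$. By F4 its value is at most $\gamma_0$. By duality there is $y^a\ge0$ with $\langle u,y^a\rangle\le\gamma_0$ such that every $v$–$w$ path of length at most $h$ has $y^a$-length at least $\mu_a(v,w)$.

Draw $t$ independent schemes from Step 2. By Markov's inequality and a union bound, with probability at least $1/2$ every edge $a$ has a drawn scheme with $\langle L,y^a\rangle\le2\beta\gamma_0$. Condition on this event, and let $H'$ be the intersection of the $t$ subgraphs. Conditioning at most doubles probabilities, so (a) holds.

Let a pair demand $d$ be routable in $H'$ with congestion 1, and fix an edge $a$. The scheme belonging to $a$ routes $d$ with loads at most $L$ on paths of length at most $h$. Therefore
$$\sum_{v,w}d(v,w)\mu_a(v,w)\le\langle L,y^a\rangle\le2\beta\gamma_0.$$
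The left side is the congestion of $a$ when $d$ is routed by F4. That routing uses paths of length $O^*(r)$, which proves (b). ∎

**The clusters.** The *scales* are $r=1,2,4,\dots,r_{\max}$, where $r_{\max}$ is the first power of two above $B+\sum_e\ell(e)$. Draw a subgraph by Theorem 3.2 for each scale $r\ge2$, and take the edgeless graph for $r=1$. Let $H_r$ be the intersection of the subgraphs of scales $r$ and above. Then $H_r\subseteq H_{2r}$, the graph $H_r$ has property (b), and it misses an edge $e$ with probability at most $2\ell(e)/r$.

Apply F3 to every $H_r$. This gives $P=O(\log^2n)$ partitions, whose sets we call *clusters*. Equal sets in different partitions count as different clusters. A cluster $S$ has a scale $r_S$ and a capacity $u_S$, which is the capacity leaving $S$ in $H_{r_S}$. We call the whole collection a *family*.

An edge of $G$ *crosses* $S$ if exactly one of its ends is in $S$. A crossing edge is *live for $S$* if both of its edges in $H$ belong to $H_{r_S}$, and *dead for $S$* otherwise. One of the two edges of a crossing edge leaves $S$, so
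$$\sum_{e\text{ live for }S}u(e)\le u_S.\tag{2}$$

Let $\tilde c(e)$ be the sum of $r_S$ over the clusters for which $e$ is dead. An edge crosses at most two clusters of a partition, and one of its two edges is missing from $H_r$ with probability at most $8c(e)/r$. Hence
$$\mathbb E\,\tilde c(e)\le16P\,c(e).\tag{3}$$

Extend demands by zero to the centers. We call a demand $b$ *$\theta$-small* if
$$\sum_S r_S\bigl(\|b(S)\|-\theta u_S\bigr)_+\le\theta B.\tag{4}$$
Thus each cluster may hold excess in proportion to its capacity, and it pays for any further excess at a price equal to its scale.

**Theorem 3.3** There is $\alpha=O^*(1)$, $\alpha\geq1$, such that for every outcome of the family, every $\theta$-small demand $b$ has $\mathrm{opt}(b)\le\alpha\theta$.

*Proof:* Let $\Delta_r$ be the sum of $(\|b(S)\|-\theta u_S)_+$ over the clusters of scale $r$, so that $\sum_r r\Delta_r\le\theta B$.

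Fix $r$ and view the clusters of this scale as a forest. Let each cluster $S$ send to its parent the vector $b(S)$, scaled down if necessary to have norm $\theta u_S$. Roots have $u_S=0$ and send nothing. The parts removed by scaling have total norm $\Delta_r$. So the outflows of the leaves differ from $b$ by at most $\Delta_r$ in total, and the imbalances at the other clusters total at most $2\Delta_r$.

Decompose each commodity into paths of the forest, and discard the paths that have an end outside the leaves. They carry at most $2\Delta_r$. The rest form a pair demand of which each cluster $S$ separates at most $\theta u_S$. By F3, there is a demand $\rho_r$ on $H$ with $\|\rho_r\|\le3\Delta_r$ such that $b-\rho_r$ can be routed in $H_r$ with congestion $O^*(\theta)$.

Since $H_1$ has no edges, $\rho_1=b$. Therefore
$$b=\sum_{r<r_{\max}}(\rho_r-\rho_{2r})+\rho_{r_{\max}}.$$
The term $\rho_r-\rho_{2r}=(b-\rho_{2r})-(b-\rho_r)$ can be routed in $H_{2r}$ with congestion $O^*(\theta)$. Decomposing that flow into paths gives a pair demand of total amount at most $\frac32(\Delta_r+\Delta_{2r})$. By property (b), it can be routed in $H$ with congestion $O^*(\theta)$ and total length at most $3\gamma r(\Delta_r+\Delta_{2r})$. Summing over the scales gives congestion $O^*(\theta)$ and total length $O^*(\theta B)$.

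The last term has norm at most $3\theta B/r_{\max}$. By the choice of $r_{\max}$, arbitrary simple paths route it with congestion at most $3\theta$ and total length at most $3\theta B$. Now apply Theorem 3.1. ∎

## 4 Flow With Costs

In this section we compute a preflow whose excess is $\theta$-small, for a given $\theta\in[n^{-O(1)},1]$.

**The Algorithm.** Draw a family, and let $M$ be its number of clusters. Let $Q=n^{O(1)}$ be sufficiently large, and set
$$\delta=\frac{\theta}{10},\quad W=2+32P,\quad \eta=\frac{\delta}{2W},\quad T=\Bigl\lceil\frac{2(W\ln Q+1)}{\eta\delta}\Bigr\rceil,\quad R=\Bigl\lceil\frac{\ln M}{\delta}\Bigr\rceil.$$
The algorithm runs $R$ phases of $T$ iterations each, which is $O^*(\theta^{-3})$ iterations in all.

Every cluster with $u_S>0$ has a counter $a_S$, initially zero. The potential is $\Phi=\sum_S e^{a_S}$, summed over these clusters. At the start of a phase they receive the prices $p_S=e^{a_S}/(u_S\Phi)$, so that $\sum_S p_Su_S\le1$. Every edge $e$ computes
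$$\lambda(e)=\frac{c(e)+\tilde c(e)}{B}+\sum_{S:\ e\text{ live for }S}p_S$$
and resets each of its $2k$ flow values to $u(e)/Q$.

An iteration has two steps. In the first, each cluster computes $x_S=\|\mathrm{Ex}(f,S)\|$ and the signs $\sigma_{S,i}$ of the numbers $\mathrm{Ex}_i(f,S)$. The cluster is *overloaded* if $x_S\ge4u_S$. Its weight is
$$q_S=\begin{cases}r_S/B&\text{if $S$ is overloaded,}\\ \min(p_S,\,r_S/B)&\text{otherwise.}\end{cases}$$
The nodes also compute $\chi$, which is 1 if $\mathrm{cost}(f)>B$ and 0 otherwise.

In the second step, each edge $e$ works on its own. For each direction $vw$ and each commodity $i$, it computes
$$g_i(vw)=\chi\,\frac{c(e)}B+\sum_S q_S\,\sigma_{S,i}\bigl(\mathbf 1[w\in S]-\mathbf 1[v\in S]\bigr).$$
The sum runs over the clusters that $e$ crosses, *omitting the overloaded clusters for which $e$ is live*. Because of this omission, $|g_i(vw)|\le\lambda(e)$. The edge multiplies $f_i(vw)$ by $1-\eta g_i(vw)/\lambda(e)$. If its load now exceeds $u(e)$, it scales all its values down so that the load equals $u(e)$.

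In each iteration write $x_S=x'_S+x''_S$. Here $x'_S=x_S$ if $S$ is not overloaded and $p_S\le r_S/B$, and $x'_S=0$ otherwise. At the end of a phase, $a_S$ increases by the phase average of $x'_S/(4u_S)$.

The output is the average of the preflows at the starts of all $RT$ iterations.

**Analysis of the algorithm.** We first bound the weighted excess within one phase, and then use the potential to bound the excess of every cluster.

**Theorem 4.1** Suppose that a preflow $f^*$ routes $b$, has cost at most $B$, and satisfies $\sum_e\tilde c(e)f^*(e)\le32PB$. Then in every phase the average value of
$$\Bigl(\frac{\mathrm{cost}(f)}B-1\Bigr)_++\frac12\sum_Sq_Sx_S\tag{5}$$
is at most $\delta$.

*Proof:* We first show that (5) is at most $\langle g,f-f^*\rangle$. The cost terms of $g$ contribute $\chi(\mathrm{cost}(f)-\mathrm{cost}(f^*))/B$, which is at least the first term of (5). If no edges were omitted, a cluster $S$ would contribute
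$$q_S\sum_i\sigma_{S,i}\bigl(\mathrm{Ex}_i(f,S)-\mathrm{Ex}_i(f^*,S)\bigr)=q_Sx_S.$$
Edges are omitted only when $S$ is overloaded. Both flows obey the capacities, so by (2) the omission changes the contribution by at most $2q_Su_S\le q_Sx_S/2$.

We bound $\langle g,f-f^*\rangle$ by the standard relative entropy argument. Let
$$\Psi_e=\sum\bigl(f^*\ln(f^*/f)-f^*+f\bigr)\ge0,$$
where the sum is over the $2k$ values on $e$. Since $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$, the multiplication increases $\Psi_e$ by at most
$$\frac{\eta}{\lambda(e)}\sum g\,(f^*-f)+\eta^2f^*(e).$$
Scaling a load $s\,u(e)$ with $s>1$ down to $u(e)$ increases $\Psi_e$ by $f^*(e)\ln s-u(e)(s-1)\le0$.

By (2) and the hypotheses,
$$\sum_e\lambda(e)f^*(e)\le1+32P+\sum_Sp_Su_S\le W.$$
So in each iteration, $\sum_e\lambda(e)\Psi_e$ increases by at most $-\eta\langle g,f-f^*\rangle+\eta^2W$. At the start of the phase this sum is at most
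$$W\ln Q+\frac{2k}{Q}\sum_e\lambda(e)u(e)\le W\ln Q+1,$$
since $\sum_e\lambda(e)u(e)$ is bounded by a fixed polynomial in $n$. Hence the average of $\langle g,f-f^*\rangle$ is at most $\eta W+(W\ln Q+1)/(\eta T)\le\delta$. ∎

**Theorem 4.2** Suppose that $\mathrm{opt}(b)\le1$ and that the family is drawn independently of $b$. With probability at least $1/2$, the output is a preflow of cost at most $(1+\theta)B$ whose excess is $\theta$-small.

*Proof:* Fix a preflow $f^*$ that routes $b$ at cost at most $B$. By (3) and Markov's inequality, the hypothesis of Theorem 4.1 holds with probability at least $1/2$. Assume that it does. Then in each phase, the averages of $\sum_Sp_Sx'_S$ and of $\sum_Sr_Sx''_S/B$ are both at most $2\delta$.

A counter increases by at most 1 in a phase, and $e^s\le1+2s$ on $[0,1]$. So a phase multiplies $\Phi$ by at most $1+\delta$. At the end,
$$a_S\le\ln M+R\delta\le2R\delta.$$
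Thus the average of $x'_S$ over the whole run is at most $8\delta u_S$. This also holds when $u_S=0$, because such a cluster is always overloaded.

By convexity, the output $\bar f$ has $\|\mathrm{Ex}(\bar f,S)\|$ at most $8\delta u_S$ plus the average of $x''_S$. Its excess therefore satisfies (4), even with $8\delta$ in place of $\theta$. By (5), its cost is at most $(1+\delta)B$. ∎

## 5 Implementation with short messages

**Preprocessing.** The nodes build a breadth-first tree of $G$ and compute the expanders. Each node sends its $O^*(1)$ edges of $H$ to the root. The root draws $O(\log^2n)$ independent families and broadcasts them together with $H$ and the graphs $H_r$. All of this has size $O^*(n)$, so pipelining takes $O^*(n)$ rounds.

The *carrier* of a cluster $S$ is the union of the expanders whose centers lie in $S$. If $S$ is a single node of $V$, its carrier is that node. Since $S$ is connected in $H$, its carrier is connected in $G$ and contains $S\cap V$. Within one partition the carriers are edge-disjoint, and each node lies in $O^*(1)$ of them. The nodes build a spanning tree in each carrier, using $O(n)$ rounds per partition.

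**A single iteration.** Each cluster must add up $k$ excesses and announce the sums. We treat the $P$ partitions one at a time.

Carriers with at most $\sqrt{nk}$ nodes use their own trees simultaneously, in $O(\sqrt{nk}+k)$ rounds. There are $O^*(\sqrt{n/k})$ larger carriers, and their $O^*(\sqrt{nk})$ sums are pipelined on the breadth-first tree. The cost and the potential are two more sums. The ends of each edge then exchange the $O^*(k)$ numbers that describe their clusters, and both carry out the same update. An iteration therefore takes $O^*(D+\sqrt{nk})$ rounds, and so does checking (4).

Transmitted numbers are rounded to multiples of a power of two $\xi=n^{-O(1)}$, and the output preflow is rounded down to such multiples. A run is abandoned if a counter exceeds $3\ln M$, which does not happen in the case analyzed in Theorem 4.2. All capacities, prices and weights are then polynomially bounded.

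The signs, the overload tests and $\chi$ are computed from the rounded sums. The lower bound on $\langle g,f-f^*\rangle$ then holds for the rounded $x_S$ with additive error $\xi n^{O(1)}$. The growth factor of $\Phi$ and the left side of (4) have errors of the same order. For small enough $\xi$, the gap between $8\delta$ and $\theta=10\delta$ absorbs them.

**Theorem 5.1** After $O^*(n)$ rounds of preprocessing, the $\epsilon$-problem for any $\epsilon\in[1/n,1)$, and any demand chosen independently of the random bits, can be solved with high probability in $O^*((D+\sqrt{nk})\epsilon^{-3})$ rounds. In particular, the total is $O^*(n\epsilon^{-3})$ rounds.

*Proof:* We may assume that $\epsilon$ is a power of two. The algorithm works in stages, each on the excess $b'$ left by the earlier ones.

A stage with parameters $(s,\epsilon')$ runs Section 4 on $b'/s$ with $\theta=\epsilon'/\alpha$, and checks the conclusion of Theorem 4.2. It tries $O(\log n)$ unused families. If none succeeds, the nodes declare $\mathrm{opt}(b)>1$. Otherwise they multiply the preflow by $s$ and add it to the solution.

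A successful stage adds congestion at most $s$ and cost at most $(1+\epsilon')sB$. By Theorem 3.3, it leaves an excess whose $\mathrm{opt}$ is at most $\epsilon's$. If $\mathrm{opt}(b')\le s$, the stage succeeds with high probability.

The first stage has parameters $(1,\epsilon/8)$. The later stages have $\epsilon'=1/2$ and $s=\epsilon/8,\epsilon/16,\dots$. Together they have congestion at most $1+\epsilon/4$ and cost at most $(1+\epsilon/2)B$.

After $O(\log n)$ stages the excess has $\mathrm{opt}$ at most $\epsilon/(2nCB)$, where $C$ is the largest cost. Costs are at least 1, so at most $\epsilon/(2nC)$ units remain to be shipped. Route them exactly on the breadth-first tree, in $O(D+k)$ rounds. This adds at most $\epsilon/2$ to the congestion and at most $\epsilon/2$ to the cost. ∎

## 6 Lower Bounds

The bounds in this section hold for randomized algorithms that succeed with probability $2/3$.

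**Theorem 6.1** For every $\epsilon$, the $\epsilon$-problem needs $\Omega(n/\log n)$ rounds, even on trees of diameter at most 4.

*Proof:* A root has two children. Each of the other $n-3$ nodes is attached to a random child and sends one unit of its own commodity to the root. The capacities and the budget are ample. The root's output reveals all $n-3$ random choices, and the root receives $O(\log n)$ bits per round. ∎

For the exact problem we reduce from set disjointness. Alice and Bob hold bit strings, and deciding whether they have a common 1 requires communication linear in their length [18]. Flows are known to encode linear inequalities [17]. Our task is to fit $\Theta(n^2)$ inequalities on $n$ nodes while keeping only two edges between the players.

**A chain of inequalities.** We first compress $N$ bits into two real numbers, by a folding construction related to those in [5, 26]. Let $x,y\in\{0,1\}^N$. All variables lie in $[0,1]$. Alice has private variables $z_j,w_j$ and Bob has $z'_j,w'_j$, for $0\le j\le N$. Two variables $\zeta,\omega$ are shared.

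For $1\le j\le N$, Alice imposes
$$z_j\le2z_{j-1},\quad z_j\le2-2z_{j-1},\quad 4w_{j-1}=z_j+w_j,$$
together with $2w_N=1$, $z_0=\zeta$ and $w_0=\omega$. Bob imposes the same constraints on his variables. In addition, Alice imposes
$$2z_N=1,\qquad z_j\ge2z_{j-1}-2x_j,\qquad z_j\ge2x_j-2z_{j-1},$$
and Bob imposes $2z'_{j-1}\le2-y_j$.

**Theorem 6.2** This system has a solution if and only if there is no $j$ with $x_j=y_j=1$.

*Proof:* Let $\Lambda(z)=2\min(z,1-z)$. Define $F_N=1/2$ and
$$F_{j-1}(z)=\tfrac14\bigl(\Lambda(z)+F_j(\Lambda(z))\bigr).$$
If $F_j$ has Lipschitz constant $s<1$, then $F_{j-1}$ has Lipschitz constant at most $(1+s)/2<1$. So every function $z+F_j(z)$ is strictly increasing.

Alice's constraints force $z_{j-1}=z_j/2$ when $x_j=0$, and $z_{j-1}=1-z_j/2$ when $x_j=1$. They therefore have exactly one solution. In it $0<z_j<1$, $z_j=\Lambda(z_{j-1})$ and $w_j=F_j(z_j)$. Also, $z_{j-1}>1/2$ exactly when $x_j=1$.

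Bob's constraints give $z'_j\le\Lambda(z'_{j-1})$. By downward induction and strict monotonicity, $w'_j\le F_j(z'_j)$, with equality only if $z'_i=\Lambda(z'_{i-1})$ for all $i>j$. The shared variables force equality at $j=0$. So Bob's variables must equal Alice's. These values satisfy his last group of constraints exactly when $y_j=1$ implies $x_j=0$. ∎

**From inequalities to a network.** A *literal* is a variable $v$ or its complement $\bar v=1-v$. Write each equation as two inequalities. Each inequality then says that a sum of at most six literals, with repetitions, is at most an integer between 1 and 4. Only these integers depend on $x$ and $y$. Each literal has at most $K=O(1)$ occurrences, and each shared literal occurs once for each player.

Replace each occurrence of a private literal $l$ by a new private variable $v$, and add the inequality $l+\bar v\le1$. This preserves solvability.

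We build a *template* graph with one side for each player. Each side has layers $0,\dots,\tau$, where $\tau=2K+1$, and Bob's layers follow Alice's. Alice's last layer contains two hubs $a_0,a_1$, and Bob's first layer contains two hubs $b_0,b_1$. The *bridges* $a_0b_0$ and $a_1b_1$ are the only edges between the sides.

Every variable gets its own source and sink, a unit demand, and one path for each of its two literals. Each edge of a path advances one layer. For a private variable, the paths run from layer 0 to layer $\tau$ of its side. For a shared variable, they run from Alice's layer 0 to Bob's layer $\tau$. The path of a shared variable uses $a_1b_1$, and the path of its complement uses $a_0b_0$.

For each inequality, glue the paths of its literals along one edge on its player's side, and let the right side of the inequality be the capacity of this edge. For an original inequality, the edge joins layers 1 and 2. For the inequality added for the $i$-th occurrence of a literal, it joins layers $2i-1$ and $2i$. All other edges have ample capacity.

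Removing the sources, sinks and hubs leaves a forest. Indeed, each component is either a bundle of paths glued along one edge, or the path of an original literal with other paths glued to it along disjoint edges. The two paths of a variable lie in different trees. Call a path *forward* if each of its edges advances one layer. The only forward paths between the terminals of a variable are then its own two paths. Thus solutions of the system correspond exactly to routings on forward paths that obey the capacities.

Each inequality involves only consecutive indices $j$, where the shared variables have index 0. So we can give the non-hub nodes of each layer distinct integer *positions* in $[0,O(N)]$, in such a way that adjacent nodes have positions differing by at most $K'=O(1)$.

**Overlaying many copies.** Take $\nu\ge N$ copies of the template, numbered $s=1,\dots,\nu$, each with its own strings $x,y$. Let $Y=2\tau K'+1$. In copy $s$, a node of layer $t$ and position $p$ gets the *location* $p+Yst$.

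The hubs and bridges are common to all copies. The terminals of the shared variables, and the nodes of the trees that contain a shared literal, stay private to their copy. All other nodes are identified whenever they have the same side, layer and location.

The resulting graph has $O(\nu)$ nodes, and each copy embeds in it injectively. Apart from edges at the hubs, an edge of copy $s$ changes the location by $Ys\pm K'$. So no two edges become parallel.

We keep the copies apart by strictly convex costs, an idea used for distance preservers in [9]. Let $Z=(2\tau+1)\nu^2+1$. An edge of copy $s$ costs $Z+s^2$, and a bridge costs $Z$. Finally, join $a_0$ to all its non-neighbors on Alice's side, and $b_0$ to all its non-neighbors on Bob's side, by edges of cost $(2\tau+3)Z$ and ample capacity. The diameter is now at most 3.

Let $B$ be the sum, over the variables of all copies, of the cost of a cheapest path from source to sink. Then $B=O(\nu^4)$, and $B$ does not depend on the strings. Merge demands with a common source into one commodity.

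**Theorem 6.3** There is a constant $c$ such that, for $0\le\epsilon\le n^{-c}$, distinguishing $\mathrm{opt}(b)\le1$ from $\mathrm{opt}(b)>1+\epsilon$ needs
$$\Omega\Bigl(\frac{\min\{n\log(1/\epsilon),\ n^2\}}{\log n}\Bigr)$$
rounds, even in networks of diameter 3. For $\epsilon=0$ the bound is $\Omega(n^2/\log n)$.

*Proof:* We first show that the cheapest paths of each variable are exactly its own two paths. These two have equal cost, and by the choice of $Z$ every cheapest path is forward.

Consider a private variable of copy $s$, and a forward path between its terminals whose edges come from copies $s_1,\dots,s_\tau$. Comparing locations gives
$$Y\Bigl|\sum_t s_t-\tau s\Bigr|\le2\tau K'<Y,$$
so $\sum_ts_t=\tau s$. Hence $\sum_ts_t^2\ge\tau s^2$, with equality only if every $s_t$ equals $s$. A cheapest path therefore stays in copy $s$, where only the variable's own paths are available.

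Now consider a shared variable. A forward path from its source enters one of two private trees. The only hub adjacent to that tree is the hub of the corresponding literal, and only hubs lead on to Bob's side. The same holds backward from the sink. So this variable also has only its own two paths.

It follows that $\mathrm{opt}(b)\le1$ if and only if all $\nu$ systems are solvable. By Theorem 6.2, this happens exactly when Alice's $\nu N$ bits and Bob's $\nu N$ bits have no common 1.

Suppose next that $\mathrm{opt}(b)\le1+\epsilon$. Costs are integers, so at most $\epsilon B$ units travel on paths that are not cheapest. Moving them to cheapest paths gives values in $[0,1]$ that violate each inequality by at most $\epsilon(B+4)$.

The least possible maximum violation of one system is the value of a linear program with $O(N)$ variables and integer rows of bounded norm. By Cramer's rule and Hadamard's inequality, it is either zero or at least $2^{-c'N}$, for a constant $c'$. So if $\epsilon(B+4)<2^{-c'N}$, then $\mathrm{opt}(b)\le1+\epsilon$ implies $\mathrm{opt}(b)\le1$.

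Choose $\nu=\Theta(n)$, and pad the network to $n$ nodes with leaves at $a_0$. For large $c$ we have $\epsilon(B+4)\le\sqrt\epsilon$, so we may take $N=\Theta(\min\{\log(1/\epsilon),n\})$.

Each player's bits affect only capacities on that player's side. The players can therefore simulate a round by exchanging the $O(\log n)$ bits that cross the two bridges. Set disjointness requires $\Omega(\nu N)$ bits, which gives the bound. ∎
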